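# Exceptional parameters in the one-parameter model for a linear stochastic differential equation with time delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a process with a deterministic continuous initial function on $[-r,0]$ satisfy
$$dX(t)=\vartheta\int_{[-r,0]}X(t+u)\,a(du)\,dt+dW(t),\qquad t\ge0,$$
where $a\neq0$ is a finite signed measure. Benke and Pap described the local asymptotics of the likelihood, assuming in the explosive case a commensurability condition on the rightmost characteristic roots. We study how far this condition can be dropped. Call an explosive parameter *exceptional* if neither local asymptotic mixed normality nor its periodic version holds there under any scaling.

We prove that the exceptional set is locally finite for every $a$. Moreover, the largest possible number $N(G)$ of exceptional parameters with $|\vartheta|r\|a\|\le G$ is finite. The reason is that the non-trivial characteristic roots are linearly independent as functions of $\vartheta$. Conversely, $N(G)\ge cG$ for large $G$, and any finitely many non-zero parameters are exceptional for a suitable $a$. If a known delay term is added to the drift, then (with zero initial function) every positive irrational parameter can be exceptional.

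*Mathematics Subject Classification:* 62B15, 34K50, 30D20.

*Key words and phrases:* periodic local asymptotic mixed normality; time delay; characteristic roots; branches of inverse functions.

## 1 Introduction

We study the stochastic delay differential equation
$$
\begin{cases}dX(t)=\vartheta\int_{[-r,0]}X(t+u)\,a(du)\,dt+dW(t),&t\ge0,\\ X(t)=X_0(t),&t\in[-r,0].\end{cases}\tag{1.1}
$$
Here $r>0$, $W$ is a standard Wiener process, and $X_0$ is deterministic and continuous. The finite signed measure $a\ne0$, with total variation $\|a\|$, is known, and $\vartheta\in\mathbb R$ is unknown. We call $|\vartheta|r\|a\|$ the *gain*. It depends neither on the unit of time nor on the normalization of $a$.

Gushchin and Küchler [6] analysed the likelihood for the drift $\vartheta_1X(t)+\vartheta_2X(t-1)$. Besides local asymptotic normality (LAN), quadraticity (LAQ) and mixed normality (LAMN), they found periodic local asymptotic mixed normality (PLAMN). In [7] they proved LAN for stationary solutions of more general equations. Benke and Pap treated (1.1) for the Lebesgue measure in [2] and for arbitrary $a$ in [3]. Their result, recalled in Theorem 2.1, covers an explosive parameter only if certain frequencies are commensurable. The same proviso remains in [4].

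The proviso can fail only if two pairs of roots share their real part, that is, if $\lambda+\bar\lambda=\mu+\bar\mu$. A small change of $a$ destroys such an equality. But $a$ is fixed in the model, and the equality might persist on an interval of parameters. This does happen once a known term is added to the drift, see Theorem 3.5. We show that it never happens for (1.1), and deduce a bound on the number of uncovered parameters that depends only on the gain, see Theorems 3.1 and 3.2. Theorems 3.3 and 3.4 show that exceptional parameters can be numerous and arbitrarily located.

Buono and LeBlanc [5] realized prescribed rationally independent frequencies as imaginary roots of one scalar delay equation. Our examples also need the roots to be rightmost, at many parameters at once. Linear relations between the branches of the inverse of a *polynomial* were studied by Pakovich and Muzychuk [9], using the cyclic permutation of the branches around infinity. We use the idea of following the branches around a circle. Here there are infinitely many branches and the critical values need not be bounded, so the argument rests on potential theory.

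Put
$$\hat a(z):=\int_{[-r,0]}e^{zu}\,a(du),\qquad h_\vartheta(z):=z-\vartheta\hat a(z),\qquad F(z)=F_a(z):=\frac{\hat a(z)}{z}.$$
Then
$$|F(z)|\le\|a\|\,|z|^{-1}e^{r\max(-\operatorname{Re}z,\,0)}.\tag{1.2}$$
For $\vartheta\ne0$, a *root* will mean a solution of $\vartheta F(z)=1$. The roots are the zeros of the characteristic function $h_\vartheta$, except that one trivial zero at the origin is removed when $a([-r,0])=0$. With their multiplicities, they are also the poles of $\hat a/h_\vartheta=F/(1-\vartheta F)$.

Hence the quantity $v_\vartheta^*$ of [3] is the largest real part of a root. Roots with this real part are called *dominant*, and their largest multiplicity is $m_\vartheta^*+1$. The parameter is *explosive* if $v^*_\vartheta>0$.

Roots with $\operatorname{Re}z\ge0$ satisfy $|z|\le|\vartheta|\|a\|$. So Hurwitz's theorem gives the following fact.

**1.1 Lemma.** *Suppose that $\vartheta\neq0$, $c>0$, and no root has real part $c$. Under small changes of $\vartheta$, and of $a$ in total variation, the roots in $\{\operatorname{Re}z\ge c\}$ move continuously and keep their total multiplicity.*

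## 2 Radon–Nikodym derivatives

Let $\mathbb P_{\vartheta,T}$ be the law of $(X(t))_{t\in[-r,T]}$, and put $Y(t):=\int_{[-r,0]}X(t+u)\,a(du)$. For a deterministic scaling $r_T>0$, by [3, Corollary 2.2], under $\mathbb P_{\vartheta,T}$ we have
$$\log\frac{d\mathbb P_{\vartheta+r_Th,T}}{d\mathbb P_{\vartheta,T}}=h\Delta_T-\frac{h^2}2J_T,\qquad \Delta_T:=r_T\int_0^TY\,dW,\quad J_T:=r_T^2\int_0^TY^2\,dt.\tag{2.1}$$

The model is LAMN at $\vartheta$ if $(\Delta_T,J_T)$ converges in law to $(Z\sqrt J,J)$, where $J>0$ almost surely and $Z$ is standard normal and independent of $J$. It is LAN if in addition $J$ is constant. It is PLAMN with period $D>0$ if such a convergence holds along $T=d+kD$, $k\to\infty$, for each $d\in[0,D)$, with a limit $J(d)$ in place of $J$. Since (2.1) is exactly quadratic in $h$, allowing a negligible remainder would not change these notions.

**2.1 Theorem** (Benke and Pap [3, Theorems 3.1–3.3]). *If $v_\vartheta^*<0$, the model is LAN at $\vartheta$ with scaling $T^{-1/2}$. If $v_\vartheta^*=0$, it is LAQ. One of these two cases applies to $\vartheta=0$.*

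*For $v_\vartheta^*>0$, let $H_\vartheta$ be the set of positive imaginary parts of the dominant roots of multiplicity $m_\vartheta^*+1$, and take $r_T=T^{-m_\vartheta^*}e^{-v_\vartheta^*T}$. If $H_\vartheta=\emptyset$, the model is LAMN. If $\emptyset\neq H_\vartheta\subset\omega\mathbb Z$ for some $\omega>0$, it is PLAMN with period $2\pi/\omega$.*

We call $\vartheta$ *exceptional* if it is explosive and the model is neither LAMN nor PLAMN at $\vartheta$, for any scaling and any period. Put
$$N(G):=\sup_{r,\,a,\,X_0}\#\{\vartheta\text{ exceptional}:|\vartheta|r\|a\|\le G\}.$$

## 3 Local asymptotics and exceptional parameters

**3.1 Theorem.** *Let $\lambda_1,\dots,\lambda_n$ be distinct holomorphic functions on a disc in $\mathbb C\setminus\{0\}$, each satisfying $\vartheta F(\lambda_j(\vartheta))\equiv1$. Then $1,\lambda_1,\dots,\lambda_n$ are linearly independent over $\mathbb C$. Consequently, for all but countably many $\vartheta$, all roots are simple and linearly independent over $\mathbb Q$.*

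**3.2 Theorem.** *For every $G>0$ there is $M(G)<\infty$ with the following property. For every $r$ and $a$, all but at most $M(G)$ of the parameters with $|\vartheta|r\|a\|\le G$ fall under one of these cases:*

1. *$v_\vartheta^*<0$, and the model is LAN with scaling $T^{-1/2}$;*
2. *$v_\vartheta^*>0$, the only dominant root is real and simple, and the model is LAMN with scaling $e^{-v_\vartheta^*T}$;*
3. *$v_\vartheta^*>0$, the dominant roots form one simple pair $v_\vartheta^*\pm i\omega$ with $\omega>0$, and the model is PLAMN with period $2\pi/\omega$ and scaling $e^{-v_\vartheta^*T}$.*

*In particular, $N(G)<\infty$, and the exceptional set of every model (1.1) is locally finite.*

For the lower bound, let $\beta_m(n)$ be the largest number of breakpoints of the upper envelope of $n$ real polynomials $q_1,\dots,q_n$ of degree at most $m$. Precisely, it is the largest $\beta$ for which there are such polynomials and points $\sigma_0<\dots<\sigma_\beta$ where the index maximizing $q_k(\sigma_i)$ is unique and changes from each point to the next. The lines $q_k(\sigma)=2k\sigma-k^2$ show that $\beta_1(n)\ge n-1$.

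**3.3 Theorem.** *For every integer $m\ge1$ there is $C_m<\infty$ such that*
$$N(C_mn)\ge\beta_m(n),\qquad n\ge1.$$
*In particular, there is $c>0$ such that $N(G)\ge cG$ for all sufficiently large $G$.*

**3.4 Theorem.** *Let $r>0$ and let $\Theta\subset\mathbb R\setminus\{0\}$ be finite. There is a signed measure $a$ on $[-r,0]$ with a $C^\infty$ density such that every $\vartheta\in\Theta$ is exceptional, for every deterministic continuous $X_0$.*

Now add a known finite signed measure $b$ to the drift:
$$dX(t)=\int_{[-r,0]}X(t+u)\,(b+\vartheta a)(du)\,dt+dW(t),\qquad X_0=0.\tag{3.1}$$
Formula (2.1) remains valid, with the same definition of $Y$.

**3.5 Theorem.** *For every $r>0$ there are $a\neq0$ and $b$ such that, at every irrational $\vartheta>0$, the model (3.1) is neither LAN, nor LAMN, nor PLAMN, for any scaling and any period.*

**3.6 Remark.** Theorem 3.1 depends on the decay of $F$ along vertical lines. It fails for $F(z)=e^{-z}$, which corresponds to the difference equation $x(t)=\vartheta x(t-1)$ and has the branches $\log\vartheta+2\pi ik$.

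**3.7 Remark.** The bound $M(G)$ comes from a compactness argument and is not explicit. We do not determine the growth rate of $N(G)$. Agarwal and Sharir [1] report a construction of Shor according to which $\beta_4(n)=\Omega(n\alpha(n))$, where $\alpha$ is the inverse Ackermann function. Granting this, Theorem 3.3 gives $N(G)/G\to\infty$. None of the theorems above relies on that construction.

## 4 Proofs

In Lemmas 4.1–4.4 we assume that $a$ is not concentrated at $0$. Then $F$ is unbounded near infinity. Otherwise $\hat a$ would be a polynomial bounded on the imaginary axis, hence a constant.

Put $\mathbb H:=\{\operatorname{Re}z<-1\}$ and $R_0:=\|a\|e^r$. By (1.2),
$$|F(z)|\le R_0\qquad\text{if }z\notin\mathbb H\text{ and }|z|\ge1.\tag{4.1}$$
For $R>R_0$, the set $U_R:=\{z\in\mathbb H:|F(z)|>R\}$ is therefore non-empty. The first two lemmas use classical arguments of Phragmén–Lindelöf type; see [8] for background.

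**4.1 Lemma.** *For $R>R_0$, the set $U_R$ is connected, and $\operatorname{dist}(iy,U_R)=o(y)$ as $y\to\infty$.*

**Proof.** Let $U$ be a component of $U_R$. Put $u:=\log(|F|/R)$ on $U$ and $u:=0$ elsewhere. By (4.1), $u$ is continuous and subharmonic in $\mathbb C$, and it vanishes on the imaginary axis. By (1.2),
$$\sigma:=\sup_{\operatorname{Re}z<0}\frac{u(z)}{|\operatorname{Re}z|}\in(0,r].$$
Fix $z$ with $\operatorname{Re}z<0$, and majorize $u$ by its Poisson integral in the left half-disc of radius $\rho$. As $\rho\to\infty$, this gives
$$\frac{u(z)}{|\operatorname{Re}z|}\le\frac{2+o(1)}{\pi\rho}\int_{\pi/2}^{3\pi/2}u(\rho e^{i\theta})|\cos\theta|\,d\theta\le\sigma\,\frac{2+o(1)}{\pi}\int_{\pi/2}^{3\pi/2}\mathbf 1_U(\rho e^{i\theta})\cos^2\theta\,d\theta.$$
Take the lower limit in $\rho$, and then the supremum over $z$. It follows that the last integral tends to $\pi/2$, its largest possible value. Thus the measure of $\{\theta\in(\pi/2,3\pi/2):\rho e^{i\theta}\notin U\}$ tends to zero. This proves the distance estimate, and it cannot hold for two disjoint components. $\Box$

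Let $\Sigma$ be the countable set consisting of $0$ and the critical values of $F$. A *lift* of a path $\gamma$ is a path $\zeta$ with $F\circ\zeta=\gamma$.

**4.2 Lemma.** *Every path $\gamma:[0,1]\to\mathbb C\setminus\Sigma$ has a unique lift starting at any given point of $F^{-1}(\gamma(0))$.*

**Proof.** We first show that $F$ cannot tend to a finite non-zero limit along a path going to infinity. By (1.2), $\operatorname{Re}z\to-\infty$ along such a path. We may take the path to be simple, starting on $\partial\mathbb H$ and otherwise lying in $\mathbb H$. It divides $\mathbb H$ into two domains. Since $F\to0$ at both ends of $\partial\mathbb H$, Lindelöf's theorem shows that $F$ is unbounded in each domain. For large $R$, the set $U_R$ then meets both domains and avoids the path, contradicting Lemma 4.1.

Over $\mathbb C\setminus\Sigma$ the map $F$ is locally invertible, so lifts exist locally and are unique. Suppose a lift is defined on $[0,s)$. By the preceding paragraph it does not tend to infinity as $t\uparrow s$, so it has a finite limit point $z^*\in F^{-1}(\gamma(s))$. The local inverse of $F$ at $z^*$ extends the lift. $\Box$

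Fix $R>R_0$ such that the circle $|w|=R$ avoids $\Sigma$. A *level curve* is a lift of $t\mapsto Re^{it}$, $t\in\mathbb R$. Level curves are real-analytic, and every point of $\{|F|=R\}$ lies on one. By uniqueness, two level curves with a common point differ by a shift of the argument by an element of $2\pi\mathbb Z$. So a level curve either has a period in $2\pi\mathbb N$ and traces a Jordan curve, or is injective.

An injective level curve $\zeta$ tends to infinity as $|t|\to\infty$. Otherwise $\zeta(s_k+2\pi n_k)\to z^*$ for some $s_k\to s$ and distinct integers $n_k$. The local inverse at $z^*$ would then give $\zeta(s+2\pi n_k)=z^*$ for all large $k$.

**4.3 Lemma.** *Up to shifts, there is exactly one injective level curve $\phi$. There are real numbers $t_n$ such that*
$$\operatorname{Re}\phi(t_n)\to-\infty,\qquad \frac{\operatorname{Re}\phi(t_n)}{|\phi(t_n)|}\to0,\qquad\frac{|\phi'(t_n)|}{\operatorname{Re}\phi(t_n)}\to0.\tag{4.2}$$

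**Proof.** *Uniqueness.* Suppose there are two disjoint injective level curves. For a large $\rho_0>1$, three of their four ends give disjoint simple curves joining the circle $|z|=\rho_0$ to infinity within $\{|z|>\rho_0\}$. They divide this set into domains $\Omega_1,\Omega_2,\Omega_3$, each bordering two of the three curves. The functions $u_j:=\mathbf 1_{\Omega_j}\log^+(|F|/R)$ are subharmonic in $\{|z|>\rho_0\}$.

Along each curve, $|F|>R$ on one side. If that side belongs to $\Omega_j$, the Riesz measure of $u_j$ on the curve is
$$\frac1{2\pi}\Big|\frac{F'}{F}\Big|\,|dz|=\frac{dt}{2\pi},$$
which has infinite mass near infinity. By Jensen's formula, a bounded subharmonic function has finite Riesz mass near infinity. So this $u_j$ is unbounded.

As no $\Omega_j$ borders all three curves, $F$ is unbounded in at least two of the domains. For $R'>\max(R,\max_{|z|=\rho_0}|F|)$, the set $U_{R'}$ meets both and avoids their boundaries. This contradicts Lemma 4.1.

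*Choice of points.* Put $\varrho(y):=\operatorname{dist}(iy,U_R)$. Let $y_n$ minimize $\varrho(y)+\frac12|y-n|$ over $\mathbb R$, and put $\varrho_n:=\varrho(y_n)$. By Lemma 4.1, $\varrho_n=o(n)$ and $y_n\sim n$. Choose $z_n\in\partial U_R$ with $|z_n-iy_n|=\varrho_n$. Comparing $y_n$ with $y=\operatorname{Im}z_n$, we get
$$\varrho_n\le\varrho(\operatorname{Im}z_n)+\tfrac12|\operatorname{Im}z_n-y_n|\le|\operatorname{Re}z_n|+\tfrac12\varrho_n.$$
Hence
$$\tfrac12\varrho_n\le|\operatorname{Re}z_n|\le\varrho_n=o(|z_n|).\tag{4.3}$$
Since $|F(z_n)|=R$ and $|z_n|\to\infty$, (1.2) gives $\operatorname{Re}z_n\to-\infty$.

*A derivative estimate.* Let $B_n$ be the open disc with centre $iy_n$ and radius $\varrho_n$. It avoids $U_R$, and for large $n$ it lies in $\{|z|>n/2\}$. By (4.1) and the maximum principle, $|F|<R$ in $B_n$. In the right half of $B_n$ we have $|F|\le2\|a\|/n$. Thus
$$g_n(\xi):=\log\frac R{|F(iy_n+\varrho_n\xi)|}$$
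is positive and superharmonic in the unit disc, and $g_n\ge M_n:=\log(Rn/(2\|a\|))$ on the disc $|\xi-\frac12|\le\frac14$.

Let $\psi$ be harmonic between the boundaries of these two discs, with value $1$ on the inner circle and $0$ on the unit circle. Its inward normal derivative on the unit circle is at least some $c>0$. We have $g_n\ge M_n\psi$, and both sides vanish at $\xi=(z_n-iy_n)/\varrho_n$. Therefore
$$\varrho_n\,|F'(z_n)/F(z_n)|\ge cM_n\to\infty.\tag{4.4}$$

*Existence.* Suppose that the level curve through $z_n$ is a Jordan curve. By (4.1), the curve and its interior lie in $\mathbb H$, so $|F|<R$ inside it. Since $F'(z_n)\ne0$, we have $|F|>R$ just outside it near $z_n$. The disc $B_n$ is connected, has $z_n$ on its boundary and satisfies $|F|<R$, so it lies inside the curve. This is impossible, because $iy_n\notin\mathbb H$.

Hence an injective level curve $\phi$ exists, and $z_n=\phi(t_n)$ for large $n$. Since $|\phi'(t_n)|=|F(z_n)/F'(z_n)|$, (4.2) follows from (4.3) and (4.4). $\Box$

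Let $S$ be the shift operator, $Sg(t):=g(t+2\pi)$.

**4.4 Lemma.** *There is no non-zero polynomial $\chi$ with $\chi(S)\phi=0$.*

**Proof.** Suppose there is one. We may assume that $\chi(0)\ne0$ and $\chi(1)=0$. Put $L:=\deg\chi$.

For some $\delta\in(0,\pi)$, the function $\phi$ extends holomorphically to the rectangle $-1<\operatorname{Re}t<2\pi L+1$, $|\operatorname{Im}t|<\delta$. Solving the recurrence for its first or last term extends $\phi$ to the whole strip $|\operatorname{Im}t|<\delta$. The identity $F(\phi(t))=Re^{it}$ persists there, so $\phi$ is injective on every disc of radius $\delta$ with real centre. Bieberbach's inequality for the second coefficient gives $|\phi''/\phi'|\le4/\delta$ on $\mathbb R$. Hence
$$|\phi'(t+s)|\le e^{4|s|/\delta}|\phi'(t)|,\qquad s,t\in\mathbb R.\tag{4.5}$$

We claim that, for some $\kappa\in\mathbb C$, some integer $\ell\ge0$ and some $C<\infty$,
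$$|\phi(t)-\kappa t^\ell|\le C(1+|\phi'(t)|),\qquad t\in\mathbb R.\tag{4.6}$$
Write $\chi(x)=(x-1)^k\chi_1(x)$ with $k\ge1$ and $\chi_1(1)\ne0$. Choose polynomials $P,Q$ with $P\chi_1+Q\cdot(x-1)^k=1$, and put $\phi_0:=(P\chi_1)(S)\phi$. Then $\phi-\phi_0=Q(S)(S-1)^k\phi$ is a linear combination of increments of $\phi$. By (4.5),
$$|\phi(t)-\phi_0(t)|+\max_{0\le s\le2\pi}|\phi_0'(t+s)|\le C|\phi'(t)|.\tag{4.7}$$

If $\phi_0$ is bounded, (4.6) holds with $\kappa=0$. Otherwise, since $(S-1)^k\phi_0=0$, we can write $\phi_0(t)=\sum_{j=0}^\ell p_j(t)t^j$. Here $\ell\ge1$, the $p_j$ are real-analytic and $2\pi$-periodic, and $p_\ell\not\equiv0$. There are two cases.

- If $p_\ell$ is not constant, the maximum in (4.7) is at least $c|t|^\ell$ for large $|t|$. So (4.6) holds with $\kappa=0$.
- If $p_\ell\equiv\kappa$, then $\phi_0(t+2\pi)-\phi_0(t)\sim2\pi\ell\kappa t^{\ell-1}$. The maximum in (4.7) is then at least $c|t|^{\ell-1}$ for large $|t|$, while $\phi_0(t)-\kappa t^\ell=O(|t|^{\ell-1})$. Again (4.6) holds.

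By (4.2) and (4.6),
$$\phi(t_n)=\kappa t_n^\ell+o(|\operatorname{Re}\phi(t_n)|).$$
Taking real parts gives $(\operatorname{Re}\kappa)\,t_n^\ell\sim\operatorname{Re}\phi(t_n)$, so $\operatorname{Re}\kappa\ne0$. But then $|\phi(t_n)|=O(|\operatorname{Re}\phi(t_n)|)$, which contradicts (4.2). $\Box$

The next two lemmas are needed for the examples.

**4.5 Lemma.** *Suppose that the dominant roots at $\vartheta$ are simple and form the set $\Lambda=\{v\pm i\omega_1,\,v\pm i\omega_2\}$, where $v>0$, $0<\omega_1<\omega_2$ and $\omega_1/\omega_2\notin\mathbb Q$. Then $\vartheta$ is exceptional.*

**Proof.** By [3, (4.1) and (4.2)], for $t\ge r$,
$$Y(t)=y(t)X_0(0)+\vartheta\int_{[-r,0]}\int_u^0y(t+u-s)X_0(s)\,ds\,a(du)+\int_0^ty(t-s)\,dW(s).$$
Here $y(t)=\sum_{\lambda\in\Lambda}c_\lambda e^{\lambda t}+O(e^{v't})$ for some $v'\in(0,v)$, and $c_\lambda\neq0$ is the residue of $\hat a/h_\vartheta$ at $\lambda$. Consequently,
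$$Y(t)=\sum_{\lambda\in\Lambda}c_\lambda\Big(\mu_\lambda+\int_0^\infty e^{-\lambda s}\,dW(s)\Big)e^{\lambda t}+\widetilde Y(t),\qquad\mathbb E\,\widetilde Y(t)^2=O(e^{2v't}),\tag{4.8}$$
with deterministic coefficients satisfying $c_{\bar\lambda}=\overline{c_\lambda}$ and $\mu_{\bar\lambda}=\overline{\mu_\lambda}$. The rest of the proof uses only (4.8).

Put $e_\lambda(t):=e^{-\lambda t}$. Let $\mathcal H\subset L^2(\mathbb R_+)$ be the four-dimensional real space spanned by the real and imaginary parts of these functions. Define symmetric operators on $\mathcal H$ by
$$A_Tg:=\sum_{\lambda\in\Lambda}c_\lambda e^{iT\operatorname{Im}\lambda}\Big(\int_0^\infty g\,e_\lambda\,dt\Big)e_\lambda.$$
By (4.8) and the Cauchy–Schwarz inequality,
$$e^{-2vT}\int_0^TY^2\,dt-\|A_T(\xi+\mu)\|^2\to0\quad\text{in probability}.$$
Here $\xi$ is the standard Gaussian vector in $\mathcal H$ with $\int\xi e_\lambda\,dt=\int e_\lambda\,dW$, and $\mu\in\mathcal H$ is given by $\int\mu e_\lambda\,dt=\mu_\lambda$.

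In the basis $(e_\lambda)$, the operator $A_T$ has entries $c_\lambda e^{iT\operatorname{Im}\lambda}/(\lambda+\lambda')$. By Cauchy's determinant formula, $\det A_T$ is non-zero. It does not depend on $T$, because the phases cancel in conjugate pairs. Moreover,
$$\tau(T):=\operatorname{tr}A_T^2=\sum_{\lambda,\lambda'\in\Lambda}\frac{c_\lambda c_{\lambda'}}{(\lambda+\lambda')^2}\,e^{iT\operatorname{Im}(\lambda+\lambda')}.$$

Suppose that PLAMN holds with scaling $r_T$ and period $D$; this includes the cases of LAMN and LAN. Fix $d\in[0,D)$. Every subsequence of $T=d+kD$ has a further subsequence along which $A_T\to A$ and $r_T^2e^{2vT}\to\kappa\in[0,\infty]$. Since $A$ is invertible and $0<J(d)<\infty$ almost surely, we get $0<\kappa<\infty$. So $J(d)$ has the law of $\kappa\|A(\xi+\mu)\|^2$.

Let $s_j$ be the eigenvalues of $\kappa A^2$, and let $\eta_j$ be the coordinates of $\mu$ in a corresponding orthonormal eigenbasis. Then
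$$\mathbb E\,e^{-xJ(d)/2}=\prod_{j=1}^4(1+xs_j)^{-1/2}\exp\Big(-\frac{xs_j\eta_j^2}{2(1+xs_j)}\Big),\qquad x\ge0.$$
The logarithmic derivative is rational in $x$, and its residue at $-1/s_j$ is $-\frac12$ times the multiplicity of $s_j$. Thus the law of $J(d)$ determines the eigenvalues. Their product determines $\kappa$, and their sum then determines $\operatorname{tr}A^2$. It follows that $\tau(d+kD)$ converges as $k\to\infty$.

Choose integers $k_n\to\infty$ with $e^{ik_nD\omega_1}\to1$ and $e^{ik_nD\omega_2}\to1$. Taking limits along $k_n$ and along $k_n+1$ gives $\tau(d)=\tau(d+D)$. This holds for all $d\in[0,D)$, so by analyticity $\tau$ is $D$-periodic.

The two largest frequencies of $\tau$ are $2\omega_2$ and $\omega_1+\omega_2$, and both have non-zero coefficients. Hence both are integer multiples of $2\pi/D$. This makes $\omega_1/\omega_2$ rational, a contradiction. $\Box$

**4.6 Lemma.**

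(a) *Let $\Lambda\subset\mathbb C$ be finite and closed under conjugation, and let $m\ge0$. Suppose numbers $g_{\lambda,j}$, $\lambda\in\Lambda$, $0\le j\le m$, satisfy $g_{\bar\lambda,j}=\overline{g_{\lambda,j}}$. Then there is a signed measure $b$ on $[-r,0]$ with $\hat b^{(j)}(\lambda)=g_{\lambda,j}$ and $\|b\|\le C\max|g_{\lambda,j}|$. The constant $C$ does not depend on the data, and can be kept fixed under small displacements of the points.*

(b) *Suppose that at each of finitely many explosive parameters $\vartheta_i$, the dominant roots are simple and include at least two non-real pairs. Then an arbitrarily small change of $a$ in total variation makes all the $\vartheta_i$ exceptional.*

**Proof.** (a) The functions $u^je^{\lambda u}$ are linearly independent in $L^2[-r,0]$. Their Gram matrix is therefore invertible, and it depends continuously on the points. So their span contains a unique density with the prescribed data, and this density satisfies the bound. By uniqueness it is real.

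(b) Roots belonging to different $\vartheta_i$ are different, since $F$ takes different values at them. For each $i$, choose a point $\tilde\lambda$ close to each dominant root $\lambda$, respecting conjugation. Keep two pairs on the line $\operatorname{Re}z=v_{\vartheta_i}^*$, with an irrational ratio of frequencies, and move all the others to the left.

By (a), there is a measure $b$ with $\hat b(\tilde\lambda)=\tilde\lambda/\vartheta_i-\hat a(\tilde\lambda)$ at all these points, and $\|b\|$ tends to zero with the displacements. The points $\tilde\lambda$ are roots for $a+b$. By Lemma 1.1, for small displacements they are simple and all other roots lie to their left. Now apply Lemma 4.5. $\Box$

**Proof of Theorem 3.1.** If $a$ is concentrated at $0$, the only branch is $\lambda(\vartheta)=\vartheta a(\{0\})$, and the claim is clear. Otherwise, suppose that $\sum_jc_j\lambda_j$ is constant, with $c_1\ne0$.

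Choose $w_0\notin\Sigma$ with $1/w_0$ in the given disc. The functions $w\mapsto\lambda_j(1/w)$ are distinct local inverses of $F$, so their values at $w_0$ are distinct. Join $\lambda_1(1/w_0)$ to $\phi(0)$ by a path avoiding the countable set $F^{-1}(\Sigma\cup\{\infty\})$. By Lemma 4.2, all the local inverses can be continued along the image of this path under $F$, and then along $t\mapsto Re^{it}$, $t\in\mathbb R$. They remain distinct, and the linear relation persists.

We obtain distinct level curves $\zeta_1=\phi,\zeta_2,\dots,\zeta_n$ for which $\sum_jc_j\zeta_j$ is constant. Let $I$ be the set of indices of the injective ones, so that $1\in I$. By Lemma 4.3, $\zeta_j=S^{k_j}\phi$ for $j\in I$, with distinct integers $k_j$. The remaining curves have a common period $2\pi L$ with $L\in\mathbb N$. Hence
$$(S^L-1)\sum_{j\in I}c_jS^{k_j}\phi=0.$$
After multiplication by a power of $S$, this contradicts Lemma 4.4.

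For the last assertion, note that all roots are simple when $1/\vartheta\notin\Sigma$. Any finitely many of them then extend to holomorphic branches on a disc with rational centre and radius. There are only countably many such discs, branches and non-trivial rational relations, and each relation holds only at isolated points. $\Box$

**Proof of Theorem 3.2.** By rescaling time and $a$, we may assume $r=\|a\|=1$. This multiplies the roots by a positive constant and preserves the gain.

Call a real $\vartheta\neq0$ *bad* if $v_\vartheta^*\ge0$ and at least one of the following holds:

- $v_\vartheta^*=0$;
- some dominant root is multiple;
- two dominant roots are neither equal nor conjugate.

By Theorem 2.1, it suffices to bound the number of bad parameters in $[-G,G]$ uniformly in $a$.

Suppose there is no such bound. Then there are measures $a_n$ with at least $n^2$ bad parameters in $[-G,G]$, and at least $n$ of these lie in an interval of length $2G/n$. Along a subsequence, these intervals shrink to a point $\vartheta_0$, and $a_n$ converges weakly-$*$ to a measure $a$, possibly zero. In particular, $\hat a_n\to\hat a$ locally uniformly.

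Choose $\rho>G$ such that $z-\vartheta_0\hat a(z)$ has no zeros on $|z|=\rho$. Let $K$ be the number of its zeros inside this circle, counted with multiplicity. For $\vartheta$ in a small complex disc $B$ around $\vartheta_0$ and for large $n$, the functions $z-\vartheta\hat a_n(z)$ and $z-\vartheta\hat a(z)$ also have $K$ zeros inside and none on the circle.

Consider the symmetric polynomial
$$\Pi(x_1,\dots,x_K):=\prod_{i<j}(x_i+x_j)\prod_{(i,j,k,l)}(x_i+x_j-x_k-x_l).$$
The second product runs over all quadruples in $\{1,\dots,K\}^4$ for which the linear form is not identically zero, and empty products equal $1$. Let $\Pi_n(\vartheta)$ and $\Pi_\infty(\vartheta)$ be the values of $\Pi$ at the $K$ zeros for $a_n$ and for $a$, respectively. Power sums of the zeros are contour integrals over $|z|=\rho$. Hence $\Pi_n$ and $\Pi_\infty$ are holomorphic in $B$, and $\Pi_n\to\Pi_\infty$ locally uniformly.

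Every bad parameter of $a_n$ in $B$ is a zero of $\Pi_n$. Indeed, it produces a multiple zero of the characteristic function, or a non-zero root with $\lambda+\bar\lambda=0$, or a relation $\lambda+\bar\lambda=\mu+\bar\mu$ with $\mu\notin\{\lambda,\bar\lambda\}$. A root at the origin falls under the first case, since the characteristic function equals $z(1-\vartheta F_{a_n}(z))$.

On the other hand, $\Pi_\infty\not\equiv0$. This is clear if $K\le1$. If $K\ge2$, then $a\ne0$. Choose a non-zero $\vartheta\in B$ such that $1/\vartheta$ is neither $F_a(0)$ nor a critical value of $F_a$. Near this point, the $K$ zeros are simple and holomorphic. They are distinct branches as in Theorem 3.1, apart from at most one which is identically zero. Each factor of $\Pi$ has at least two non-zero coefficients, so by Theorem 3.1 no factor vanishes identically.

By Hurwitz's theorem, the number of zeros of $\Pi_n$ in a small neighbourhood of $\vartheta_0$ stays bounded. This is a contradiction. $\Box$

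**Proof of Theorem 3.3.** We first construct a measure of norm $O(n)$ with $2n+1$ dominant roots at $\vartheta=1$. We then perturb it so that the real parts of these roots follow prescribed polynomials.

*Step 1.* We interpolate with Fejér kernels, as in the Beurling–Selberg constructions [10]. Put
$$w_k:=\min\{1,(2-|k|/n)^+\},\qquad K(t):=\sum_{k\in\mathbb Z}w_ke^{2\pi ikt},\qquad\nu(t):=(1-|t|)^+K(t).$$
The de la Vallée Poussin kernel $K$ satisfies $\int_0^1|K|\le3$, and Bernstein's inequality gives $\int_0^1|K'|\le12\pi n$. Hence $\|\nu\|_1\le3$ and $\|\nu'\|_1\le6+12\pi n$.

For $V(z):=\int e^{-zt}\nu(t)\,dt$ we have
$$V(iy)=\sum_{k\in\mathbb Z}w_k\frac{\sin^2(y/2)}{(y/2-\pi k)^2}.$$
With all weights replaced by $1$, the sum equals $1$. So $0\le V(iy)\le1$, and $V(iy)=1$ exactly at the points $y=2\pi k$, $|k|\le n$. These points are maxima of $y\mapsto V(iy)$, so $V'(2\pi ik)=0$ for $|k|\le n$.

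Put
$$\Psi(z):=e^{-mz}\big(1-(1-V(z))^m\big).$$
This is the Laplace transform of the real Lipschitz function
$$g(t):=\sum_{j=1}^m(-1)^{j-1}\binom mj\nu^{*j}(t-m),$$
which is supported in $[0,2m]$. On the imaginary axis $|\Psi|\le1$, and $\Psi=1$ exactly at the points $2\pi ik$, $|k|\le n$. By the maximum principle, $|\Psi|<1$ in the open right half-plane.

Let $r:=2m$, $f(t):=e^tg(t)$ and $a(du):=f'(-u)\,du$. Then $F_a(z)=\Psi(z-1)$ and $\|a\|\le C'_mn$, where $C'_m$ depends only on $m$. At $\vartheta=1$ the dominant roots are $\lambda_k:=1+2\pi ik$, $|k|\le n$. They are simple, since
$$F_a(\lambda_k+\zeta)=e^{-m\zeta}\big(1+O(|\zeta|^{2m})\big),\qquad\zeta\to0.\tag{4.9}$$

*Step 2.* Let $q_1,\dots,q_n$ and $\sigma_0<\dots<\sigma_\beta$ realize $\beta=\beta_m(n)$. Put $q_{-k}:=q_k$, and let $q_0$ be a constant smaller than all these polynomials on $[\sigma_0,\sigma_\beta]$. In this step $n$ and the polynomials are fixed, and $\varepsilon\downarrow0$.

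By Lemma 4.6(a), there is a signed measure $b_\varepsilon$ with $\|b_\varepsilon\|=O(\varepsilon^{1/2})$ such that, for each $|k|\le n$, the Taylor polynomial of order $m$ of $e^{m\zeta}F_{b_\varepsilon}(\lambda_k+\zeta)$ is $m\varepsilon^{m+1/2}q_k(\zeta/\varepsilon)$.

Put $\vartheta=e^{m\varepsilon\sigma}$. By (4.9) and $2m\ge m+1$,
$$\frac1{m\varepsilon}\log\big(\vartheta F_{a+b_\varepsilon}(\lambda_k+\varepsilon\xi)\big)=\sigma-\xi+\varepsilon^{m-1/2}q_k(\xi)+O(\varepsilon^m),$$
uniformly for $\sigma\in[\sigma_0,\sigma_\beta]$ and $|\xi-\sigma|\le1$. Rouché's theorem gives roots
$$\lambda_k(\sigma)=\lambda_k+\varepsilon\sigma+\varepsilon^{m+1/2}q_k(\sigma)+O(\varepsilon^{m+1}),\qquad|k|\le n.$$
By Lemma 1.1, for small $\varepsilon$ these roots are simple and continuous in $\sigma$, and all other roots lie to their left. The real root $\lambda_0(\sigma)$ is never dominant.

At $\sigma_i$ there is exactly one dominant pair, and its index maximizes $q_k(\sigma_i)$. This index changes between $\sigma_{i-1}$ and $\sigma_i$. By continuity, each interval $(\sigma_{i-1},\sigma_i)$ contains a point with at least two dominant pairs.

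Lemma 4.6(b) makes the corresponding $\beta$ parameters exceptional. If both perturbations are small enough, these parameters lie in $(0,2)$ and the final measure has norm at most $C'_mn+1$. Their gain is thus at most $4m(C'_m+1)n$. The last assertion follows from the case $m=1$ and the monotonicity of $N$. $\Box$

**Proof of Theorem 3.4.** Let $\mathcal F$ be the space of Laplace transforms of complex $C^\infty$ functions $f$ with compact support in $(0,r)$. It is invariant under vertical translations, and its members are $O((1+|z|)^{-1})$ for $\operatorname{Re}z\ge0$. By linear independence of exponentials, they take arbitrary values at finitely many points. A member which is real on $\mathbb R$ equals $F_a$ with $a(du)=f'(-u)\,du$.

Write $\Theta=\{\vartheta_1,\dots,\vartheta_L\}$, where we may assume $L\ge1$. Choose $\Phi\in\mathcal F$, real on $\mathbb R$, with $\Phi(l)=1/\vartheta_l$ for $l=1,\dots,L$. After multiplying $\Phi$ by a suitable real number close to $1$, no $1/\vartheta_l$ is a critical value, and we still have
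$$v_l:=\max\{\operatorname{Re}z:\vartheta_l\Phi(z)=1\}>0.$$
Let $\Lambda_l$ be the set of solutions with real part $v_l$, fix $\lambda_l\in\Lambda_l$, and put $\Lambda:=\bigcup_l\Lambda_l$. Choose $E_\lambda\in\mathcal F$ with $E_\lambda(\mu)=\mathbf 1_{\{\lambda=\mu\}}$ for $\lambda,\mu\in\Lambda$, and with $E_{\bar\lambda}(z)=\overline{E_\lambda(\bar z)}$.

Let $j$ range over $\{\pm1,\pm\sqrt2\}$, and let $s$ be large. Put $z_{\lambda,j}:=\lambda+ijs$ if, for some $l$, either $\lambda=\lambda_l$ and $j>0$, or $\lambda=\bar\lambda_l$ and $j<0$. In all other cases put $z_{\lambda,j}:=\lambda+ijs-1/s$. We look for
$$F(z)=\sum_j\Big(\Phi+\sum_{\lambda\in\Lambda}\gamma_{\lambda,j}E_\lambda\Big)(z-ijs)\qquad\text{with}\qquad F(z_{\lambda,j})=\Phi(\lambda)\ \text{ for all }\lambda,j.$$
This is a linear system for the $\gamma_{\lambda,j}$. As $s\to\infty$, its matrix tends to the identity and its right-hand side tends to zero. So it has a unique solution, which tends to zero. By uniqueness and conjugation symmetry, $F$ is real on $\mathbb R$.

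On $\{\operatorname{Re}z\ge0\}$ we have $|F(z)|\le C\sum_j(1+|z-ijs|)^{-1}$. Hence the solutions of $\vartheta_lF=1$ in this half-plane stay within a bounded distance of the points $ijs$. Also $F(\cdot+ijs)\to\Phi$ locally uniformly there. By Hurwitz's theorem, for a small fixed $\eta>0$ and large $s$, the solutions with $\operatorname{Re}z\ge v_l-\eta$ are exactly the points $z_{\lambda,j}$ with $\lambda\in\Lambda_l$, and they are simple.

So at $\vartheta_l$ the dominant roots form two pairs, with frequencies $\operatorname{Im}\lambda_l+s$ and $\operatorname{Im}\lambda_l+\sqrt2\,s$. For all but countably many $s$, their ratio is irrational for every $l$. Lemma 4.5 completes the proof. $\Box$

**Proof of Theorem 3.5.** Put
$$P(z):=((z-1)^2+1)^2,\qquad Q(z):=-(z-1)^2.$$
By Lemma 4.6(a), choose $b$ such that $z-\hat b(z)$ vanishes at least to second order at $1\pm i$. The function $Q(z)(z-\hat b(z))/P(z)$ is entire, not identically zero, and real on $\mathbb R$. Its modulus is at most $C(1+|z|)^{-1}e^{r\max(-\operatorname{Re}z,0)}$. By the Paley–Wiener theorem, it equals $\hat a$ for a signed measure $a$ with a density in $L^2[-r,0]$.

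In the model (3.1) we have $Y(t)=\int_0^ty(t-s)\,dW(s)$, where $y$ has the Laplace transform
$$\frac{\hat a(z)}{z-\hat b(z)-\vartheta\hat a(z)}=\frac{Q(z)}{P(z)-\vartheta Q(z)}.$$
For $\vartheta>0$, let $\omega>1$ solve $(\omega-\omega^{-1})^2=\vartheta$. This rational function has exactly the four simple poles $1\pm i\omega$ and $1\pm i\omega^{-1}$. So (4.8) holds with $v=1$, $\omega_1=\omega^{-1}$, $\omega_2=\omega$ and $\mu_\lambda=0$.

If $\vartheta=\omega^2+\omega^{-2}-2$ is irrational, then so is $\omega_2/\omega_1=\omega^2$. The proof of Lemma 4.5 then excludes PLAMN, LAMN and LAN. $\Box$

## References

[1] P. K. Agarwal and M. Sharir, Davenport–Schinzel sequences and their geometric applications. In: *Handbook of Computational Geometry*, North-Holland, 2000, 1–47.

[2] J. M. Benke and G. Pap, Asymptotic inference for a stochastic differential equation with uniformly distributed time delay. *J. Statist. Plann. Inference* 167 (2015), 182–192.

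[3] J. M. Benke and G. Pap, One-parameter statistical model for linear stochastic differential equation with time delay. *Statistics* 51 (2017), 510–531. Numbering refers to the arXiv version of October 2015.

[4] J. M. Benke and G. Pap, Nearly unstable family of stochastic processes given by stochastic differential equations with time delay. arXiv:1910.07816.

[5] P.-L. Buono and V. G. LeBlanc, Realization of critical eigenvalues for scalar and symmetric linear delay-differential equations. arXiv:0801.2869.

[6] A. A. Gushchin and U. Küchler, Asymptotic inference for a linear stochastic differential equation with time delay. *Bernoulli* 5 (1999), 1059–1098.

[7] A. A. Gushchin and U. Küchler, On parametric statistical models for stationary solutions of affine stochastic delay differential equations. *Math. Methods Statist.* 12 (2003), 31–61.

[8] R. Nevanlinna, *Analytic Functions*. Springer, 1970.

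[9] F. Pakovich and M. Muzychuk, Solution of the polynomial moment problem. *Proc. London Math. Soc.* 99 (2009), 633–657.

[10] J. D. Vaaler, Some extremal functions in Fourier analysis. *Bull. Amer. Math. Soc.* 12 (1985), 183–216.
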